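# The Hidden Core: What Semi-Local Differential Privacy Can Reveal under Overlapping Privacy Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-Local Differential Privacy (SLDP) protects a user within a smaller region wherever the data are crowded. Without a trusted curator, the crowds must be found through messages that are themselves subject to this protection. We study this circularity for arbitrary, possibly overlapping, rules of the form "if $A$ holds fewer than $k$ users, then a strictly larger set $B$ is a privacy region". We assume a finite domain, i.i.d. data, $k\ge2$, $\varepsilon\le1/2$ and polynomially small $\delta$.

Each distribution determines a *core*, a family of rules computed by peeling. We prove that every interactive SLDP protocol can be simulated by a purely $2\varepsilon$-private protocol that protects all regions of the core, including those the data do not require. Conversely, a single protocol that does not know the distribution discards all rules outside a core with larger parameters. The loss in the parameters is polynomial in $\log(1/\delta)$ and in a measure of overlap.

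We apply this to $k$-nearest-neighbor regions on a fine grid of fixed dimension $d\ge2$, with fixed $k$ and $\varepsilon$. For densities bounded above and below on a support with regular boundary, the optimal error in releasing $N$ locations is $N^{-1/(2d-1)}$, while a curator achieves $N^{-1/d}$, both up to powers of $\log(1/\delta)$.

## 1 Introduction

A location in a city center reveals less about its owner than an equally precise location in the countryside. Local Differential Privacy (LDP) [3] makes no use of this difference, and geo-indistinguishability [4] adds the same noise everywhere. Elastic metrics [5] do adapt to density, but they are built from public maps.

Kroshnin and Suvorikova [1] proposed letting the private data determine the protection. In their SLDP framework, a user's privacy region is its leaf in a $k$-anonymous tree partition. They give a protocol that estimates the partition over a public channel, at a privacy cost independent of the depth, and they evaluate it experimentally. They do not study what other protocols could achieve.

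Their method also depends on the regions being nested. A user can then announce its current cell for free, because no privacy region crosses the boundary of that cell. The most familiar density-adaptive regions, nearest-neighbor balls, overlap. They leave no boundary that is safe to announce, and uncertainty about one region adds noise to the counts of its neighbors.

This leads to the question: *for a general data-dependent notion of privacy region, how much protection can be lifted when nobody is trusted to see the data?*

Our answer is a fixed point. Roughly, a crowd can be certified when its size exceeds both $k$ and $\varepsilon^{-1}\sqrt{n\log(1/\delta)}$, where $n$ counts the users who can still be mistaken for its members. Certifying one crowd lowers $n$ for others. The rules that survive this process form the core.

All results assume a finite domain and the parameter range (2) below. Privacy is required on every dataset, while accuracy and simulation refer to i.i.d. data. We prove the following.

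- **A converse for all protocols.** Every fully interactive $(\varepsilon,\delta)$-SLDP protocol is within total variation $\delta^{1/20}$ of a protocol that is purely $2\varepsilon$-private on the fixed graph of the core (Theorem 4.3). This holds for every system of rules and every distribution, and does not refer to a statistical task.

- **One protocol for all distributions.** We discover overlapping regions at a privacy cost independent of the number of iterations (Theorem 4.1). The surviving rules lie in a core whose parameters exceed those of the converse by factors polynomial in $\log(1/\delta)$ and in the width of the system (Theorem 4.2).

- **A polynomial price for removing the curator.** For nearest-neighbor regions on a fine grid of dimension $d\ge2$ and regular densities, we determine the optimal location error up to powers of $\log(1/\delta)$. Its exponent in $N$ is $1/d$ under full support and $1/(2d-1)$ if the support may have a boundary. A curator attains $1/d$ in both cases (Theorem 5.1).

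- **A sharp rate for frequent values.** When only rare values need protection and the data follow a Zipf law of exponent $\alpha>1$, we determine up to constants the fraction of records that cannot be recovered (Theorem 5.2).

**Organization of the paper.** Section 2 fixes the model and discusses earlier work. Section 3 defines the core and the protocol. Section 4 proves the general theorems, and Section 5 applies them.

## 2 Background

There are $N$ users with records $\mathbf X=(X_1,\dots,X_N)$ in a set $\mathcal X$ of size $M\ge2$. We write $n_{\mathbf X}(A)$ for the number of records in $A$.

A protocol $\mathscr M$ runs for a bounded number of steps on a public channel. At each step, the transcript determines whether to stop and who speaks. The speaker is either the honest-but-curious server or a user. Its message lies in a standard Borel space, and its law depends on the transcript and, for a user, on that user's record. This covers users with private memory, since their states are independent given the records and the transcript.

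Let $O(\mathbf X)$ be the transcript. Each privacy notion below requires, for certain pairs $\mathbf X,\mathbf X'$ that differ in one record,
$$
\mathbb P\{O(\mathbf X)\in S\}\le e^{\varepsilon}\,\mathbb P\{O(\mathbf X')\in S\}+\delta\qquad\text{for all measurable }S. \tag{1}
$$

**Example 2.1 (A fixed graph).** Let $H$ be a graph on $\mathcal X$. We call a protocol *$\varepsilon$-local on $H$* if (1) holds with $\delta=0$ whenever one record moves along an edge of $H$. The complete graph gives LDP. In general this is geo-indistinguishability for the path metric [4, 5]. It is a local form of Blowfish privacy [6] and a case of context-aware LDP [7]. The graph does not depend on the data.

**Example 2.2 (SLDP [1]).** Each user has a region $U_i(\mathbf X)$ that depends on the whole dataset. A protocol is *$(\varepsilon,\delta)$-SLDP* if (1) holds whenever $X_i$ is replaced by a point of $U_i(\mathbf X)$. In the central model, crowd-blending privacy [8] also relaxes protection for members of a crowd.

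Much is known when the privacy constraint is fixed. Counting under LDP incurs error of order $\sqrt N/\varepsilon$ [9, 10]. Bun, Nelson and Stemmer [11] identified the dependence on the failure probability. Lower bounds under full interaction appear in [12, 13]. They exploit the product structure of transcript probabilities, as we do.

Approximate LDP can be made pure for non-interactive protocols [11, 14]. Duchi and Rogers [12] give such a reduction for compositional protocols and note that their argument fails under full interaction. Mixing with a uniform distribution, which we use, is a standard device for purification [15].

These results take the privacy of each user's messages as a hypothesis. Under SLDP, the difficulty is to prove that the messages are private on data for which the definition does not require it. With overlapping regions, the proof for one region needs the same conclusion for its neighbors.

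## 3 Methodology

**Definition 3.1 (Crowd policy).** A *rule* is a pair $(A,B)$ with $A\subsetneq B\subseteq\mathcal X$. We call $A$ its *witness* and $B$ its *region*. The rule is *active* on $\mathbf X$ if $n_{\mathbf X}(A)<k$. A *crowd policy* is a nonempty set $\mathcal R$ of rules. It defines SLDP through
$$
U_i(\mathbf X)=\{X_i\}\cup\bigcup\{B:\ (A,B)\in\mathcal R\text{ is active and }X_i\in B\}.
$$

Throughout, $L=\log(1/\delta)$, and we assume
$$
k\ge2,\qquad 0<\varepsilon\le\tfrac12,\qquad 0<\delta\le W^{-C_0},\quad\text{where }W=MN|\mathcal R|/\varepsilon, \tag{2}
$$
and $C_0$ is a sufficiently large absolute constant.

The *width* of a policy is the least $w\ge1$ for which there is a family $\mathcal D$ of nonempty sets, called *blocks*, with two properties. Each witness $A$ is the disjoint union of a family $\mathcal D(A)$ of at most $w$ blocks, and each point lies in at most $w$ blocks. Taking singletons shows that $w\le M$, so $|\mathcal D|\le M^2$.

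**Example 3.1 (Trees).** In a hierarchical partition of depth $T$, take a rule (child, parent) for every proper child, and $(\varnothing,F)$ for every bottom cell $F$. Then $U_i(\mathbf X)$ is the canonical leaf of [1], and $w\le T$.

**Example 3.2 (Nearest-neighbor balls).** Let $\mathcal X=(m^{-1}\mathbb Z/\mathbb Z)^d$ be the discrete torus with the $\ell_\infty$ distance, where $m\ge4$ is a power of two. For each center and each radius in $\{1/m,\dots,1/2\}$, take the rule (open ball, closed ball). With dyadic boxes as blocks, $w\le(4\log_2m)^d$.

Here $U_i(\mathbf X)$ contains the smallest closed ball around $X_i$ that holds at least $k$ records. Conversely, suppose that (1) holds in both directions for moves within that ball, with $k+1$ in place of $k$. Moving through the center of a rule then gives $(2\varepsilon,(1+e^\varepsilon)\delta)$-SLDP for our policy.

**Example 3.3 (Rare values).** Let $\mathcal X=\{0,\dots,M-1\}$, where $0$ means "no answer". Take the rules $(\{j\},\{0,j\})$ for $j\ge1$. Holding a rare value must look like giving no answer, in the spirit of [8]. The width is $1$.

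For $\mathcal T\subseteq\mathcal R$, let $H(\mathcal T)$ be the graph that joins two points when some region of $\mathcal T$ contains both. Let $d_{\mathcal T}$ be its path distance, which may be infinite, and put
$$
A^R_{\mathcal T}=\{y: d_{\mathcal T}(y,A)\le R\}.
$$

**Definition 3.2 (Core).** Fix a distribution $P$ and parameters $\kappa,\lambda,R\ge0$. A rule $(A,B)$ is *hidden in $\mathcal T$* if
$$
NP(A)\le\max\Big\{\kappa,\ \sqrt{\lambda\,NP(A^R_{\mathcal T})}\Big\}. \tag{3}
$$
A family is *self-hiding* if each of its rules is hidden in it. The *core*, written $\operatorname{Core}(P;\kappa,\lambda,R)$, is the largest self-hiding family.

The right side of (3) increases with $\mathcal T$. Hence a union of self-hiding families is self-hiding, and the core exists. It is computed by *peeling*: start from $\mathcal R$ and repeatedly delete a rule that is not hidden in the current family. By monotonicity no rule of the core is ever deleted, and the final family is self-hiding.

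### 3.1 Discovery of Overlapping Privacy Regions

The server maintains a family $\mathcal T$ of rules still in force and a public candidate set $K_i$ for each user. It drops a rule only after a noisy test, as in [1] and in propose-test-release [17]. Two further devices handle overlaps.

First, each user reports noisy block indicators only once. When $K_i$ no longer meets a block, the server removes that user's report, and with it the noise, from the count of the block.

Second, deleting rules increases distances, so users must be located again and again. We use sparse-vector questions [2] for which every "yes" halves $K_i$. Combining halving with such questions goes back to the median mechanism [16].

Set
$$
\ell=\lfloor\log_2M\rfloor,\qquad R_+=\frac{256\,\ell L}{\varepsilon},\qquad \Delta(n)=\frac{32w}{\varepsilon}\big(\sqrt{nL}+2L\big).
$$
We write $\mathrm{Lap}(b)$ for the centered Laplace law of scale $b$. All noise variables are independent.

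**Algorithm 1 (Client side, user $i$).**

1. For every block $D$, send $Y_{i,D}=\mathbf 1\{X_i\in D\}+\xi_{i,D}$, where $\xi_{i,D}\sim\mathrm{Lap}(8w/\varepsilon)$.
2. Privately draw $\omega\sim\mathrm{Lap}(8\ell/\varepsilon)$.
3. On a question $(\mathcal T,u)$, draw $\zeta\sim\mathrm{Lap}(16\ell/\varepsilon)$. Answer "yes" if $\min\{d_{\mathcal T}(X_i,u),R_+\}+\zeta\le R_+/4+\omega$, and "no" otherwise. Redraw $\omega$ after each "yes".

**Algorithm 2 (Server side).** Start with $\mathcal T=\mathcal R$ and $K_i=\mathcal X$. Repeat the following pass until it deletes no rule.

1. *Locate.* For each $i$, while $K_i$ has $d_{\mathcal T}$-diameter greater than $R_+$:
   - Choose $u\in K_i$ such that the ball $V=\{y:d_{\mathcal T}(y,u)\le R_+/2\}$ contains at most half of $K_i$.
   - Ask user $i$ the question $(\mathcal T,u)$.
   - On "yes", set $K_i\leftarrow K_i\cap V$. On "no", set $K_i\leftarrow K_i\setminus\{u\}$.
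2. *Count.* For each block $D$, put $S_D=\{i:K_i\cap D\ne\varnothing\}$ and $\hat n(D)=\sum_{i\in S_D}Y_{i,D}$.
3. *Prune.* Delete every rule $(A,B)$ with $\sum_{D\in\mathcal D(A)}\big(\hat n(D)-\Delta(|S_D|)\big)>k$.

The output is the final family $\hat{\mathcal T}$ and the sets $K_i$.

The point $u$ exists because two points at distance greater than $R_+$ have disjoint balls. Every question shrinks $K_i$ and leaves it nonempty. So each user answers at most $M$ questions, and receives none after its $\ell$-th "yes".

## 4 Theoretical analysis

### 4.1 The protocol

The sets $S_D$ depend on the noise that is being summed. The first lemma shows that this is harmless because they are nested.

**Lemma 4.1.** Let $\xi_1,\dots,\xi_N$ be i.i.d. $\mathrm{Lap}(8w/\varepsilon)$. Let $S_1\supseteq\dots\supseteq S_T$ be subsets of $[N]$, where $S_1$ is fixed and $S_{t+1}$ is a measurable function of the sums of $\xi$ over $S_1,\dots,S_t$. With probability at least $1-2N\delta^2$,
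$$
\Big|\sum_{i\in S_t}\xi_i\Big|\le\Delta(|S_t|)\qquad\text{for all }t.
$$

*Proof.* List the indices outside $S_1$, then those in $S_1\setminus S_2$, and so on, ending with $S_T$. Use increasing order within each group. Let $\Phi(\xi)$ be $\xi$ rearranged in this order. The sum over $S_t$ is the sum of the last $|S_t|$ coordinates of $\Phi(\xi)$.

From $\Phi(\xi)$ we can read off the sum over $S_1$, hence $S_2$, hence the sum over $S_2$, and so on. This recovers the order, so $\Phi$ is injective. It acts as a coordinate permutation on each of finitely many measurable pieces. The images of the pieces are disjoint and have the same probabilities as the pieces. Therefore $\Phi(\xi)$ has the law of $\xi$.

Put $b=8w/\varepsilon$. For $|s|b\le1/2$ we have $\mathbb Ee^{s\xi_1}\le e^{2s^2b^2}$. Apply Chernoff's bound with $sb=\min\{\sqrt{L/n},1/2\}$. A fixed sum of $n$ coordinates exceeds $4b(\sqrt{nL}+2L)=\Delta(n)$ in absolute value with probability at most $2\delta^2$. A union bound over $n$ finishes the proof. ∎

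The server uses the reports only through the sums $\hat n(D)$. So the lemma applies to each block after conditioning on all other noise. On every dataset, with probability at least $1-2NM^2\delta^2$,
$$
\Big|\sum_{i\in S_D}\xi_{i,D}\Big|\le\Delta(|S_D|)\qquad\text{for all blocks and all passes.} \tag{4}
$$

**Theorem 4.1 (Privacy).** Assume (2). Run Algorithms 1 and 2. Then run, with fresh randomness, any protocol that is chosen from their transcript and is $\varepsilon/2$-local on $H(\hat{\mathcal T})$. The whole procedure is $(\varepsilon,\delta)$-SLDP.

*Proof.* Let $(A,B)$ be active on $\mathbf X$, and let $\mathbf X'$ replace $X_i\in B$ by $X_i'\in B$. Under (4), the pruning statistic of this rule is at most $n_{\mathbf X}(A)<k$. So on $\mathbf X$ the rule is deleted with probability at most $\delta$.

Fix a transcript in which the rule is never deleted, and compare its likelihoods under $\mathbf X$ and $\mathbf X'$. The indicator vectors of $X_i$ and $X_i'$ differ in at most $2w$ places. The reports $Y_{i,D}$ therefore contribute a factor of at most $e^{\varepsilon/4}$.

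The two records are adjacent in every graph used, so each truncated distance changes by at most $1$. We use the sparse-vector bound [2, Theorem 3.23]: with threshold noise $\mathrm{Lap}(2/\varepsilon_1)$ and query noise $\mathrm{Lap}(4/\varepsilon_1)$, changing each query value by at most $1$ changes the probability of the answers up to the first "yes" by a factor of at most $e^{\varepsilon_1}$. Here $\varepsilon_1=\varepsilon/(4\ell)$ and there are at most $\ell$ such runs. They contribute at most $e^{\varepsilon/4}$.

The second phase contributes at most $e^{\varepsilon/2}$. Integrating over these transcripts gives (1). ∎

**Theorem 4.2 (The protocol reaches the core).** Assume (2), let the policy have width $w$, and let $\mathbf X\sim P^N$ for any $P$. With probability at least $1-\delta$, every $K_i$ contains $X_i$ and has $d_{\hat{\mathcal T}}$-diameter at most $R_+$, and
$$
\hat{\mathcal T}\subseteq\mathcal C_+:=\operatorname{Core}\big(P;\ 4k,\ 10^6w^4L/\varepsilon^2,\ R_+\big).
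$$

*Proof.* Except with probability $2MN\delta^2$, all $|\omega|$ and $|\zeta|$ are at most $R_+/8$. Then "yes" implies $X_i\in V$, and "no" implies $X_i\ne u$. Hence $X_i\in K_i$ at all times. The diameter bound holds after each locating step, and the last pass does not change $\mathcal T$.

Fix a peeling order $(A_1,B_1),(A_2,B_2),\dots$ of $\mathcal R\setminus\mathcal C_+$. Let $\mathcal T_s$ be the family just before the $s$-th deletion. Put $m_s=NP(A_s)$ and $n_s=NP\big((A_s)^{R_+}_{\mathcal T_s}\big)\ge m_s$. Since the $s$-th rule is not hidden in $\mathcal T_s$,
$$
m_s>4k,\qquad m_s>1000\,w^2\varepsilon^{-1}\sqrt{n_sL}.
$$
In particular, $n_s\ge m_s\ge10^6L$. These sets are deterministic. By Chernoff's bound, except with probability $2|\mathcal R|\delta^2$, each $A_s$ holds at least $m_s/2$ records and its neighborhood holds at most $2n_s$. Together with (4), all these events hold with probability at least $1-\delta$.

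Suppose they hold and $\hat{\mathcal T}\not\subseteq\mathcal C_+$. Take the first $s$ whose rule survives, so that $\hat{\mathcal T}\subseteq\mathcal T_s$. Consider the last pass and a block $D\in\mathcal D(A_s)$. Every user in $D$ belongs to $S_D$. Every user in $S_D$ satisfies
$$
d_{\mathcal T_s}(X_i,A_s)\le d_{\hat{\mathcal T}}(X_i,A_s)\le R_+,
$$
so $|S_D|\le2n_s$. The pruning statistic is therefore at least
$$
\frac{m_s}2-2w\Delta(2n_s)\ \ge\ \frac{m_s}2-\frac{250w^2}{\varepsilon}\sqrt{n_sL}\ \ge\ \frac{m_s}4\ >\ k.
$$
The rule would have been deleted, a contradiction. ∎

### 4.2 Every protocol protects the core

We now prove the converse. It places no restriction on the width, the number of rounds or the computation. Let $c=10^{-3}$.

**Theorem 4.3 (Simulation).** Assume (2), and let $\mathscr M$ be $(\varepsilon,\delta)$-SLDP for a crowd policy. Let $R\ge0$, and let $\mathcal T$ be self-hiding for $P$ with parameters
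$$
\kappa=ck,\qquad \lambda=c\,e^{-\varepsilon R}L/\varepsilon^2,\qquad R.
$$
Then there is a protocol $\tilde{\mathscr M}$ that is $2\varepsilon$-local on $H(\mathcal T)$ and whose transcript $\tilde O$ satisfies, for $\mathbf X\sim P^N$,
$$
\mathrm{TV}\big((\mathbf X,O(\mathbf X)),\,(\mathbf X,\tilde O(\mathbf X))\big)\le\delta^{1/20}.
$$
The protocol $\tilde{\mathscr M}$ depends on $P$ only through $\mathcal T$.

The proof examines the first moment at which any region of $\mathcal T$ loses its protection. Until then all regions are protected, so the transcript cannot exclude that the corresponding rule is active. This removes the circular dependence between regions.

**Likelihoods.** Let $\nu$ be the law of the transcript when each user message is drawn from the average, over $x\in\mathcal X$, of its conditional laws. Let $q_i^t(x)$ be the product of the densities, relative to these averages, of user $i$'s messages up to step $t$ when $X_i=x$. Then $q_i^0=1$, each $q_i^t(x)$ is a $\nu$-martingale, and only the speaker's function changes at each step.

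The transcript stopped at a stopping time $\rho$ has density $\prod_iq_i^\rho(X_i)$. Stopping at $\infty$ means running to the end. For a signed measure $\mu$ on $\mathcal X$, write $\mu q=\sum_x\mu(x)q(x)$ and $Z_t(\mu)=\prod_i\mu q_i^t$. Expanding the product gives
$$
\int Z_\rho(\mu)\,d\nu=\mu(\mathcal X)^N. \tag{5}
$$

Let $\langle q\rangle$ be the uniform average of $q$, and set
$$
\theta=\delta^{1/10},\quad \eta=\frac\theta{10},\quad Q=(1-\theta)P+\theta\,\mathrm{Unif},\quad \bar q=q+\eta\langle q\rangle,\quad \beta=\frac{2NM^3\delta}{\varepsilon\eta}.
$$
By (2), $\theta\le1/2$, $N\theta\le cL$ and $\beta\le1$. For $q\ge0$ we have $Q\bar q\le1.1\,Qq$.

We say that $q$ *breaks* $B$ if $\bar q(x)>e^\varepsilon\bar q(x')$ for some $x,x'\in B$. Let $\tau$ be the first step at which some $q_i^t$ breaks a region of $\mathcal T$, with $\tau=\infty$ if there is none.

**Lemma 4.2.** Let $(A,B)$ be a rule. Suppose that $N-1$ independent draws from a distribution $Q_0$ put more than $k-2$ points in $A$ with probability at most $\delta$. Then for every stopping time $\rho$,
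$$
\sum_i\int_{\{q_i^\rho\text{ breaks }B\}}\|q_i^\rho\|_\infty\prod_{j\ne i}Q_0q_j^\rho\,d\nu\le\beta .
$$

*Proof.* Fix $i$ and $x,x'\in B$, and let $F=\{\bar q_i^\rho(x)>e^\varepsilon\bar q_i^\rho(x')\}$. If at most $k-2$ other records lie in $A$, the rule is active whatever $X_i$ is. Averaging (1) over the other records gives
$$
\int_F\big(q_i^\rho(x)-e^\varepsilon q_i^\rho(x')\big)\prod_{j\ne i}Q_0q_j^\rho\,d\nu\le2\delta .
$$
On $F$ the bracket exceeds $(e^\varepsilon-1)\eta\langle q_i^\rho\rangle\ge\varepsilon\eta\|q_i^\rho\|_\infty/M$. Sum over $i$, $x$ and $x'$. ∎

Now fix $(A,B)\in\mathcal T$ and $z\in B\setminus A$. Let $Q_0$ be $Q$ with all the mass of $A$ moved to $z$. Since $k\ge2$, Lemma 4.2 applies to $Q_0$. Put
$$
\pi=\min\Big\{1,\ \frac{e^{\varepsilon(R+1)}Q(A)}{Q(A_{\mathcal T}^R)}\Big\},\qquad I=\varepsilon^2\pi NQ(A),
$$
with $\pi=1$ if $A$ is empty. Define a signed measure $Q_2$ by
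$$
Q_2q=2Qq-Q_0q+8\varepsilon^2\pi\,Q(\bar q\mathbf 1_A).
$$
Its total mass lies between $1$ and $1+9I/N$.

**Lemma 4.3.** Let $q\ge0$.

1. Always $Q_2q\ge-\|q\|_\infty$.
2. If $q$ does not break $B$, then $Q_2q\ge Q_0q/7$, and $Q_0q>0$ unless $q=0$.
3. If $q$ breaks no region of $\mathcal T$, then $(Qq)^2\le Q_0q\cdot Q_2q$.

*Proof.* Part 1 follows from $Q_2q\ge-Q_0q$. For the rest assume $q\ne0$, so that $Qq>0$, and write $Q_0q=(1-u)Qq$. Then
$$
u\,Qq=\sum_{x\in A}Q(x)\big(\bar q(x)-\bar q(z)\big).
$$
Suppose that $q$ does not break $B$. Since $e^\varepsilon-1\le1.3\varepsilon$,
$$
|u|\le1.3\,\varepsilon\,\frac{Q(\bar q\mathbf 1_A)}{Qq}\le\frac34. \tag{6}
$$
Part 2 follows because $Q_2q\ge(1+u)Qq$.

For part 3, every $x\in A$ and $y\in A^R_{\mathcal T}$ satisfy $d_{\mathcal T}(x,y)\le R+1$, since $A$ is a clique. Hence $\bar q(x)\le e^{\varepsilon(R+1)}\bar q(y)$. Averaging over $x$ and $y$ gives
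$$
Q(\bar q\mathbf 1_A)\le\pi\,Q\bar q\le1.1\,\pi\,Qq.
$$
With (6), this yields $u^2\le2\varepsilon^2\pi\,Q(\bar q\mathbf 1_A)/Qq$. Therefore
$$
\frac{(Qq)^2}{Q_0q}=\frac{Qq}{1-u}\le(1+u+4u^2)\,Qq\le Q_2q. \qquad∎
$$

If $Q_2$ were a positive measure, Cauchy–Schwarz would now transfer Lemma 4.2 from $Q_0$ to $Q$. But $Q_2$ can be negative at $z$. A second stopping time controls the negative part. Write $\mathbb P_Q$ for probability when $\mathscr M$ runs on $\mathbf X\sim Q^N$.

**Lemma 4.4.** $\mathbb P_Q\{\tau<\infty\}\le\gamma:=11\,|\mathcal R|\,e^{126cL}\sqrt\beta$.

*Proof.* Fix $(A,B)\in\mathcal T$. Let $E_B$ be the event that $\tau<\infty$ and some $q_i^\tau$ breaks $B$. It suffices to show that $\mathbb P_Q(E_B)\le11e^{126cL}\sqrt\beta$.

Suppose first that $cL<NP(A)\le ck$. Then $k>L$ and $NQ(A)\le2ck$. The probability that $N-1$ draws from $Q$ put at least $k-1$ points in $A$ is at most $(4ec)^{k-1}\le e^{-k}\le\delta$. Lemma 4.2, applied to $Q$ itself, gives $\mathbb P_Q(E_B)\le\beta$.

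In all other cases $I\le14cL$. If $NP(A)\le cL$, this follows from $\pi\le1$. Otherwise $NP(A)>ck$, so (3) gives $NP(A)^2\le\lambda P(A^R_{\mathcal T})$. Moreover $Q(A)\le2P(A)$ and $Q\ge P/2$. Thus $I\le8\varepsilon^2e^{\varepsilon(R+1)}\lambda\le14cL$.

Let $\sigma$ be the first $t<\tau$ with $Z_t(Q_2)>Z_t(Q_0)/\beta$, and $\sigma=\infty$ if there is none. Put $\rho=\min\{\sigma,\tau\}$ and $E=E_B\cap\{\sigma=\infty\}$.

On $E$, let $i$ be the speaker at step $\tau$. It is the only user whose function breaks a region, and $q_i^{\tau-1}\ne0$. Since $Z_{\tau-1}(Q_2)\le Z_{\tau-1}(Q_0)/\beta$, Lemma 4.3(2) applied to $q_i^{\tau-1}$ gives
$$
0\le\prod_{j\ne i}Q_2q_j^\rho\le\frac7\beta\prod_{j\ne i}Q_0q_j^\rho .
$$
By parts 3 and 1 of that lemma, on $E$ we have
$$
Z_\rho(Q)\le\sqrt{\frac7\beta}\,\|q_i^\rho\|_\infty\prod_{j\ne i}Q_0q_j^\rho,\qquad
Z_\rho(Q_2)\ge-\frac7\beta\,\|q_i^\rho\|_\infty\prod_{j\ne i}Q_0q_j^\rho .
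$$
Lemma 4.2 now yields $\mathbb P_Q(E)\le\sqrt{7\beta}$ and $\int_EZ_\rho(Q_2)\,d\nu\ge-7$.

Outside $E$, no $q_j^\rho$ breaks $B$, so $Z_\rho(Q_2)\ge0$. By (5),
$$
\int_{\{\sigma<\infty\}}Z_\rho(Q_2)\,d\nu\le e^{9I}+7.
$$
On $\{\sigma<\infty\}$ no region is broken at time $\rho$, and so
$$
Z_\rho(Q)^2\le Z_\rho(Q_0)Z_\rho(Q_2)\le\beta Z_\rho(Q_2)^2.
$$
Hence $\mathbb P_Q\{\sigma<\infty\}\le(e^{9I}+7)\sqrt\beta$. Adding the bound for $E$ gives $\mathbb P_Q(E_B)\le(e^{9I}+10)\sqrt\beta$, as required. ∎

*Proof of Theorem 4.3.* **Construction.** Suppose that user $i$ is to speak after step $t$. Consider the message law with density $\bar q_i^{t+1}(x)/\bar q_i^t(x)$ relative to the conditional law under $\nu$. It is a probability law by the martingale property. Histories with $q_i^t=0$ have probability zero under both protocols, and we ignore them.

Call a message *bad* if it makes $q_i^{t+1}$ break a region of $\mathcal T$. Let $p_t(x)$ be the probability of a bad message under this law, and let $p_t=\max_xp_t(x)$. For server steps put $p_t=0$. The number $p_t$ is a function of the public transcript.

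The protocol $\tilde{\mathscr M}$ halts after step $t$ if $p_0+\dots+p_t>\varepsilon/2$. Otherwise the server acts as in $\mathscr M$, and a speaking user draws from the law above with $x=X_i$, conditioned on the message not being bad. This construction does not involve $P$.

**Privacy.** A transcript of $\tilde{\mathscr M}$ has density
$$
\prod_i\frac{\bar q_i(X_i)}{1+\eta}\,g_i(X_i), \tag{7}
$$
where $g_i(x)$ is the product of $(1-p_t(x))^{-1}$ over the steps of user $i$. The halting rule gives $1\le g_i\le e^\varepsilon$. No $q_i$ breaks a region of $\mathcal T$. So (7) changes by a factor of at most $e^{2\varepsilon}$ along an edge of $H(\mathcal T)$.

**Accuracy.** Run $\mathscr M$ on $\mathbf X\sim Q^N$. Given the transcript, the next message of user $i$ has density $Qq_i^{t+1}/Qq_i^t$. Let $r_t$ be the conditional probability that the next message is bad. Then
$$
\mathbb E_Q\sum_{t<\tau}r_t=\mathbb P_Q\{\tau<\infty\}\le\gamma.
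$$
Every $q\ge0$ satisfies $(\eta/M)\,Qq\le\bar q(x)\le(2M/\theta)\,Qq$. Hence $p_t\le2M^2r_t/(\theta\eta)$. By Markov's inequality, the transcript contains a bad message or triggers the halting rule with probability at most $\gamma+4M^2\gamma/(\varepsilon\theta\eta)$.

On all other transcripts, (7) is at least $(1+\eta)^{-N}$ times the density under $\mathscr M$, for every dataset. This costs at most $N\eta$ in total variation. Replacing $Q^N$ by $P^N$ in both protocols costs at most $2N\theta$. The total distance is at most
$$
2N\theta+N\eta+\gamma\Big(1+\frac{4M^2}{\varepsilon\theta\eta}\Big)=O(W^4)\big(\delta^{0.1}+\delta^{0.45-0.126-0.2}\big).
$$
By (2), this is at most $\delta^{1/20}$. ∎

**Remark 4.1.** Let $\mathcal C_-=\operatorname{Core}(P;\,ck,\ cL/(e\varepsilon^2),\ 1/\varepsilon)$. On data from $P$, whatever SLDP can do can be done $2\varepsilon$-locally on $H(\mathcal C_-)$. Whatever can be done $\varepsilon/2$-locally on $H(\mathcal C_+)$ can be done under SLDP. Both statements hold up to error $\delta^{1/20}$.

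The parameters of the two cores differ by a constant in $\kappa$, by $O(w^4)$ in $\lambda$, and by $O(L\log M)$ in $R$. The last factor is irrelevant when all components have diameter at most $2$, as in Examples 3.1 and 3.3. We do not claim that these factors are optimal. A core can also change abruptly with its parameters, so the two cores need not give comparable errors for every $P$. They do in the problems below.

## 5 Applications

We compute optimal errors for two release tasks. In both, the server outputs an estimate $\hat X_i$ of each record. Such per-user releases are the input to the classification experiments of [1].

### 5.1 Releasing locations under nearest-neighbor privacy

Take the policy of Example 3.2 and the risk $\mathbb E\,\frac1N\sum_i\|\hat X_i-X_i\|_\infty$. For a distribution $P$ with support $\Omega$, let $\operatorname{dep}(x)$ be the distance from $x$ to $\mathcal X\setminus\Omega$, which is infinite if $\Omega=\mathcal X$.

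For $a\ge4$, let $\mathcal P_1$ consist of all $P$ such that
$$
a^{-1}\le MP(x)\le a\ \ \text{on }\Omega,\qquad P\{\operatorname{dep}\le t\}\le at\ \ \text{for all }t>0.
$$
Let $\mathcal P_d\subset\mathcal P_1$ consist of those with full support.

**Theorem 5.1.** Fix $d\ge2$ and $a\ge4$. Assume (2), $m\ge N/\varepsilon$ and $N\ge N_0(d,a)$. For $p\in\{1,d\}$ put
$$
\psi_p=\frac1\varepsilon\Big(\frac kN\Big)^{1/d}+\Big(\frac{L}{N\varepsilon^{2d+2}}\Big)^{1/(2d-p)} .
$$
The minimax risk of $(\varepsilon,\delta)$-SLDP protocols over $\mathcal P_p$ lies between $c'\min\{1,\psi_p\}$ and $L^C\psi_p$.

A trusted curator whose output satisfies (1) for the same regions can achieve, on all of $\mathcal P_1$, risk at most
$$
\frac{L^C}{\varepsilon}\Big(\frac{k+1/\varepsilon}{N}\Big)^{1/d}.
$$
The constants $c',C>0$ depend only on $d$ and $a$.

*Proof.* Implied constants depend only on $d$ and $a$.

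**Upper bound.** Define the *size* of a rule as the smaller of its radius and the largest depth in its region. Let $s$ be the maximum of $2/m$ and the sizes of the rules in $\mathcal C_+$. Put $h=4s(R_++1)$.

Every region of $\mathcal C_+$ has radius at most $s$ or lies in $\{\operatorname{dep}\le s\}$. So an edge of $H(\mathcal C_+)$ changes the depth by at most $2s$, and has length at most $2s$ if an endpoint has depth above $s$. By induction, a path of at most $R_++1$ edges that starts at $x$ stays
$$
\text{within distance }h/2\text{ of }x\ \text{ if }\operatorname{dep}(x)>h/2,\qquad\text{and in }\{\operatorname{dep}\le h\}\text{ otherwise.} \tag{8}
$$
Each witness is a clique. Hence every rule of $\mathcal C_+$ has $P(A^{R_+}_{\mathcal C_+})\lesssim h^p$ when $P\in\mathcal P_p$.

If $s>2/m$, take a rule of size $s$ and a point of depth at least $s$ in its region. Shift this point by $1,\dots,sm-1$ grid steps in each coordinate, in the direction of the center. All resulting points lie in $A\cap\Omega$, so $P(A)\ge a^{-1}(s/2)^d$. Now (3) gives $Ns^d\lesssim\kappa$ or $Ns^{2d}\lesssim\lambda h^p$, where $\kappa$ and $\lambda$ are the parameters of $\mathcal C_+$. Therefore
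$$
h\lesssim R_+\Big(\frac\kappa N\Big)^{1/d}+\Big(\frac{\lambda R_+^{2d}}N\Big)^{1/(2d-p)}. \tag{9}
$$
This also holds if $s=2/m$, because $m\ge N$. Since $w$ and $\ell$ are bounded by powers of $L$, we get $h\le L^C\psi_p$.

Run Algorithms 1 and 2, and let $\hat X_i$ be any point of $K_i$. On the event of Theorem 4.2, $d_{\mathcal C_+}(X_i,\hat X_i)\le R_+$. By (8), the error is then at most $h/2$ unless $\operatorname{dep}(X_i)\le h/2$, which has probability at most $ah/2$. The risk is $O(h+\delta)$.

**The curator.** The curator publishes $n_{\mathbf X}(D)+\mathrm{Lap}(8w/\varepsilon)$ for every block and prunes once, with margin $\Delta(1)$ per block. It then runs the locating step on behalf of the users. The proof of Theorem 4.1 applies unchanged.

By the Laplace and Chernoff bounds, with probability at least $1-\delta$ the locating step is correct and each surviving rule has $NP(A)\le2k+4w\Delta(1)$. The survivors are then self-hiding with this $\kappa$ and with $\lambda=0$. The argument leading to (9) gives the claim.

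**Lower bound.** Let $J=\lceil1/\varepsilon\rceil$ and $R=2J+1$, so that $\varepsilon R\le7/2$. Let $s$ be a positive multiple of $1/m$ with $h:=Js\le1/8$.

For $p=d$, let $P$ be uniform and let $\mathcal T$ consist of all rules of radius $s$. Each $A^R_{\mathcal T}$ contains a ball of radius $h$. Put $G=\mathcal X$ and $\phi(x)=x+he_1$.

For $p=1$, let $P$ be uniform on $\{0\le x_1<1/2\}$, which belongs to $\mathcal P_1$. Put $G=\{0\le x_1\le h\}$ and $\phi(x)=x+e_2/2$. Let $\mathcal T$ consist of

- the rules of radius $s$ centered in $G$, and
- the rules of radius $1/4$ centered on $\{x_1=3/4\}$.

Rules of the second kind have $P(A)=0$, so they are hidden. They make the hyperplane $\{x_1=0\}$ a clique. Rules of the first kind join each point of $G$ to this hyperplane in at most $J$ steps. Thus $G$ has $d_{\mathcal T}$-diameter at most $R$, and $A^R_{\mathcal T}\supseteq G$ for every rule of the first kind. Also $P(G)\ge2h$.

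In both cases, the rules of radius $s$ satisfy $P(A)\le2(2\varepsilon h)^d$ and $P(A^R_{\mathcal T})\ge h^p$. So $\mathcal T$ meets the hypothesis of Theorem 4.3 if
$$
2N(2\varepsilon h)^d\le ck\qquad\text{or}\qquad4N(2\varepsilon h)^{2d}\le c\,e^{-7/2}L\varepsilon^{-2}h^p .
$$
One of these holds whenever $h$ is at most a small constant times $\psi_p$. Since $J/m\le2/N$ and $\psi_p\ge N^{-1/2}$, we can choose $s$ so that $h\asymp\min\{1,\psi_p\}$.

The map $\phi$ permutes $G$ and preserves $P$ there. For $x\in G$ it satisfies $d_{\mathcal T}(x,\phi(x))\le R$ and $P(G)\,\|x-\phi(x)\|_\infty\ge h$. Under $\tilde{\mathscr M}$, the laws of the transcript given $X_i=x$ and given $X_i=\phi(x)$ differ by a factor of at most $e^{2\varepsilon R}\le e^7$. By the triangle inequality, the two conditional expected errors sum to at least $e^{-7}\|x-\phi(x)\|_\infty$.

Averaging over $G$, the risk under $\tilde{\mathscr M}$ is at least $e^{-7}h/2$. The risk under $\mathscr M$ differs by at most $\delta^{1/20}$. This is at most $e^{-7}h/4$, by (2) and $h\ge1/M$. ∎

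In the plane, with fixed $k$ and $\varepsilon$ and with $L=O(\log N)$, the rates are $N^{-1/3}$ without a curator and at most $N^{-1/2}$ with one, up to logarithms. The lower bound uses a single distribution, which the protocol may know. An empty area makes all users along its edge confusable with each other. Their combined noise hides the small crowds in that strip, and the rules left in force keep the strip confusable.

### 5.2 Publishing frequent values

Take the policy of Example 3.3 and the risk $\mathbb E\,\frac1N\sum_i\mathbf 1\{\hat X_i\ne X_i\}$. Here the two general theorems match up to constants.

**Theorem 5.2.** Fix $\alpha>1$. Let $P(0)=0$ and $P(j)\propto j^{-\alpha}$ for $1\le j<M$. Assume (2), $M\ge N\ge N_0(\alpha)$, and
$$
J:=\min\Big\{\Big(\frac Nk\Big)^{1/\alpha},\ \Big(\frac{N\varepsilon^2}{L}\Big)^{1/(\alpha+1)}\Big\}\ge1 .
$$
The optimal risk of $(\varepsilon,\delta)$-SLDP protocols is $\Theta_\alpha(J^{1-\alpha})$. Algorithms 1 and 2 attain it without knowing $P$.

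*Proof.* Implied constants depend only on $\alpha$. Since $J^{1-\alpha}\ge1/N$, the error terms $\delta$ and $\delta^{1/20}$ are negligible.

For the upper bound, output any point of $K_i$. A value whose rule is outside $\mathcal C_+$ is isolated in $H(\mathcal C_+)$. On the event of Theorem 4.2, its holders therefore have $K_i=\{X_i\}$. If $\mathcal C_+$ is empty, we are done. Otherwise let $j$ be the smallest value whose rule is in $\mathcal C_+$. Its neighborhood lies in $\{0\}\cup\{j,j+1,\dots\}$ and has mass $O(j^{1-\alpha})$. By (3),
$$
Nj^{-\alpha}\lesssim k\qquad\text{or}\qquad Nj^{-2\alpha}\lesssim L\varepsilon^{-2}j^{1-\alpha}.
$$
Thus $j\gtrsim J$, and the risk is $O(J^{1-\alpha})$.

For the lower bound, let $j_0=\lceil CJ\rceil$ with $C=C(\alpha)$ large. For large $N$ we have $3j_0\le M$. Let $\mathcal T$ consist of the rules with $j\ge j_0$, and take $R=2$. Each witness has mass $O(j_0^{-\alpha})$ and each neighborhood has mass $\Omega(j_0^{1-\alpha})$. So Theorem 4.3 applies to $\mathcal T$.

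For $j_0\le j<2j_0$, the values $j$ and $j+j_0$ are at distance $2$. Under $\tilde{\mathscr M}$, their conditional error probabilities sum to at least $e^{-4\varepsilon}\ge e^{-2}$. The risk is therefore at least
$$
e^{-2}\sum_{j_0\le j<2j_0}P(j+j_0)-\delta^{1/20}\gtrsim J^{1-\alpha}. \qquad∎
$$

For constant $k$, the first pass of the protocol certifies only about $(N\varepsilon^2/L)^{1/(2\alpha)}$ values, the usual LDP heavy-hitter range. Later passes raise the exponent to $1/(\alpha+1)$ within the same privacy budget, and Theorem 5.2 shows that the resulting risk cannot be improved beyond a constant.

## References

1. A. Kroshnin, A. Suvorikova. SLDP: Semi-local differential privacy for density-adaptive analytics. arXiv:2602.18910, 2026.
2. C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* Foundations and Trends in Theoretical Computer Science, 2014.
3. S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.
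4. M. E. Andrés, N. E. Bordenabe, K. Chatzikokolakis, C. Palamidessi. Geo-indistinguishability: Differential privacy for location-based systems. *CCS*, 2013.
5. K. Chatzikokolakis, C. Palamidessi, M. Stronati. Constructing elastic distinguishability metrics for location privacy. *PoPETs*, 2015.
6. X. He, A. Machanavajjhala, B. Ding. Blowfish privacy: Tuning privacy-utility trade-offs using policies. *SIGMOD*, 2014.
7. J. Acharya, K. Bonawitz, P. Kairouz, D. Ramage, Z. Sun. Context-aware local differential privacy. *ICML*, 2020.
8. J. Gehrke, M. Hay, E. Lui, R. Pass. Crowd-blending privacy. *CRYPTO*, 2012.
9. A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: Simultaneously solving how and what. *CRYPTO*, 2008.
10. T.-H. H. Chan, E. Shi, D. Song. Optimal lower bound for differentially private multi-party aggregation. *ESA*, 2012.
11. M. Bun, J. Nelson, U. Stemmer. Heavy hitters and the structure of local privacy. *PODS*, 2018.
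12. J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.
13. M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. *FOCS*, 2019.
14. A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. *EUROCRYPT*, 2019.
15. Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.
16. A. Roth, T. Roughgarden. Interactive privacy via the median mechanism. *STOC*, 2010.
17. C. Dwork, J. Lei. Differential privacy and robust statistics. *STOC*, 2009.
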